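# Maximum Flows in Time Almost Proportional to Their Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that an undirected graph with $n$ vertices and $m$ unit-capacity edges has a maximum $s$-$t$ flow that uses only $\sigma$ edges. We show that after $m^{1+o(1)}$ preprocessing, which does not depend on $s$ or $t$, an exact maximum flow can be found in $(1+\sigma)n^{o(1)}$ expected time. Up to the subpolynomial factor, this is the time needed to write down the answer. Edges can be inserted and deleted between queries in $n^{o(1)}$ worst-case time. For polynomially bounded integer capacities we obtain, with high probability, query time $(n+\sigma)^{1+o(1)}$ and polylogarithmic amortized update time.

## 1. INTRODUCTION

This paper asks how much of an undirected graph must be examined to find a maximum flow. Karger and Levine [17] showed that, once sampling probabilities have been computed in $\tilde O(m)$ time, a maximum flow of value $v$ can be found in $\tilde O(nv)$ time. This charges every augmenting path as if it had $n$ edges. They pointed out that most augmenting paths in a simple graph are far shorter, because a flow there needs only $O(n\sqrt v)$ edges [7], and they proposed $\tilde O(m+n\sqrt v)$ as a next goal.

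A single maximum flow can now be computed in $m^{1+o(1)}$ time [6, 4], and a recent preprint of Wice [24] gives $\tilde O(m)$. But the $m$ in the Karger–Levine bound is paid only once, whatever the source and sink, while these algorithms pay it for every flow. The question that remains is what a flow costs once the graph has been read.

Let $\sigma=\sigma(s,t)$ be the least number of edges used by a maximum $s$-$t$ flow. No algorithm can list a maximum flow in less than $\sigma$ time. We almost match this bound for every pair in every unit-capacity graph, even while the graph changes. Throughout, $m\ge n$ bounds the number of edges present at any time, and both $m$ and the number of updates are polynomial in $n$.

**THEOREM 1.1.** *An undirected unit-capacity graph, possibly with parallel edges, can be preprocessed deterministically in $m^{1+o(1)}$ time so as to support the following operations.*

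- *Insert or delete an edge, in $n^{o(1)}$ worst-case time.*
- *Given $s$ and $t$, return an integral maximum $s$-$t$ flow and the edges of a minimum $s$-$t$ cut. The answer is always correct. The time is $(1+\sigma)n^{o(1)}$ in expectation and with high probability.*

**THEOREM 1.2.** *An undirected graph with polynomially bounded integer capacities and no parallel edges can be preprocessed in $\tilde O(m)$ time so that the following holds with high probability. Edge insertions and deletions take polylogarithmic amortized time. For any $s$ and $t$, a maximum flow and the edges of a minimum cut are found in $\tilde O(n+\sigma)$ time plus polylogarithmically many minimum-cost flow computations on graphs of size $\tilde O(n+\sigma)$.*

In both theorems the operations may depend on earlier answers. The query time in Theorem 1.2 is $(n+\sigma)^{1+o(1)}$ using [4], and $\tilde O(n+\sigma)$ using the preprint [24]. In the latter case every nonzero maximum flow in a simple unit-capacity graph costs $\tilde O(n\sqrt v)$, with no additive $m$.

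Unless the online matrix-vector conjecture fails, neither theorem extends to directed graphs, and the dependence on $\sigma$ in Theorem 1.1 cannot be improved polynomially even if only the flow value is wanted.

Table 1 compares these bounds with earlier ones. Note that $\sigma\le\min\{m,nv\}$. When $\sigma$ is close to $m$ we gain nothing over starting from scratch.

| Source | Update time | Query time | Returns a flow? | Capacities? |
|---|---|---|---|---|
| Gomory–Hu tree [10, 1] | static | $\tilde O(1)$ | | √ |
| Karger–Levine [17] | static | $\tilde O(nv)$ | √ | √ |
| Jin–Sun [15], for $v\le(\log n)^{o(1)}$ | $n^{o(1)}$ | $n^{o(1)}$ | | |
| Chen et al. [6] | $\tilde O(1)$ | $m^{1+o(1)}$ | √ | √ |
| Kenneth-Mordoch–Krauthgamer [18] | $n^{3/2+o(1)}$ | $\tilde O(1)$ | | |
| Wice [24] | $\tilde O(1)$ | $\tilde O(m)$ | √ | √ |
| Theorem 1.1 | $n^{o(1)}$ | $(1+\sigma)n^{o(1)}$ | √ | |
| Theorem 1.2 | $\tilde O(1)$ amortized | $(n+\sigma)^{1+o(1)}$ | √ | √ |

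*Table 1: Exact answers for an arbitrary query pair. Where no flow is returned, the query time is for the value.*

The Karger–Levine method has also been extended in other directions. Li [20] obtained time $(m+nv)n^{o(1)}$ for one flow in a directed graph, and Goranci, Henzinger, Räcke and Sricharan [12] maintain an approximate flow under insertions. For a fixed pair in an unweighted graph, Goranci and Henzinger [11] maintain an exact flow under insertions in $\tilde O(n^{5/2})$ total time. The closest relative of Theorem 1.1 is the structure of Kyng, Meierhans and Probst Gutenberg [19], which reports *one* path in time almost proportional to the distance. Repeating that query cannot produce a maximum flow, because the residual graph is directed.

Like several earlier algorithms [9, 16, 14], ours keeps the edges that carry flow explicitly and uses the fact that the rest of the residual graph is undirected. The new step is to sample many augmenting paths at once, with little overlap and small total length, without reading that undirected part. We replace it by a small graph that preserves only distances, and we enforce its capacities by occasionally lengthening a random hidden path.

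The ingredients of this step have their own history. Potential reduction by minimum-ratio cycles is from [6]. Our barrier resembles the balancing weights of Li and Wice [20, 21]. Lengthening congested paths is the method of Garg and Könemann [8], whose length updates were randomized in [3]. Rounding a flow by random paths is due to Raghavan and Thompson [22].

Section 2 fixes notation and states the two data structures we use. Section 3 gives the algorithm for Theorem 1.1, and Section 4 analyzes it. Section 5 handles capacities, Section 6 gives the lower bounds, and Section 7 lists open questions.

## 2. NOTATION AND DEFINITIONS

Our symbols are as follows.

| Symbol | Meaning |
|---|---|
| $G=(V,E)$ | the current graph |
| $W$ | an upper bound on the capacities |
| $v$ | the maximum $s$-$t$ flow value |
| $\sigma$ | the least number of edges used by a maximum $s$-$t$ flow |
| $A$ | the edges exposed so far by a query |
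| $f$, $\lvert f\rvert$ | an integral maximum flow of $(V,A)$, and its value |
| $D$ | the arcs of positive residual capacity that come from $A$ |
| $U$ | the unexposed edges $E\setminus A$ |
| $T$ | $s$, $t$ and the endpoints of $A$ |

The residual graph $G_f$ consists of the directed arcs $D$ and the undirected edges $U$.

Each of the next two results loses a factor $n^{o(1)}$ on inputs whose sizes and numbers are bounded by a fixed polynomial in $n$. We let $\gamma=n^{o(1)}$ be one integer that bounds all of these factors. We assume that $\gamma\ge1000\ln m$ and that $n$ is sufficiently large.

**THEOREM 2.1** (distance structure; [19, Theorems 1.1 and 1.2, Remark 4.2, Section 4.3]). *For an undirected graph with edge lengths at least 1, there is a deterministic data structure that is built in time $\gamma m$ and handles the insertion or deletion of an edge or a terminal in worst-case time $\gamma$. It has two functions.*

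*(a) It explicitly maintains a graph $H$ with at most $\gamma(|T|+1)$ edges, where $T$ is the terminal set and $T\subseteq V(H)\subseteq V$. Every edge of $H$ is at least as long as the true distance between its ends. The distance in $H$ between two terminals is at most $\gamma$ times their true distance.*

*(b) Given two connected vertices, it returns a path $P$ between them of length at most $\gamma$ times their distance, in time $\gamma|P|$.*

Here $|P|$ is the number of edges of $P$. By the time bound, an update adds at most $\gamma$ edges to $H$.

Now consider a graph whose edges have reference orientations, lengths $\ell_i>0$ and gradients $g_i$. A circulation $\delta$ may use an edge in either direction. Write $\|\delta\|=\sum_i\ell_i|\delta_i|$, and call $g\cdot\delta/\|\delta\|$ the *ratio* of $\delta$.

**THEOREM 2.2** (cycle structure; [5, Section 3]). *Given $\kappa,\eta\in(0,1)$, there is a deterministic data structure that implicitly maintains a circulation $x$, initially zero, under the following operations, each in amortized time $\gamma$.*

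*(a) Insert an edge with zero flow.*

*(b) Take a step. This either certifies that no circulation has ratio at most $-\gamma\kappa$, or adds to $x$ a circulation $\delta$ with $g\cdot\delta=-\kappa\eta$ and $\|\delta\|\le\eta$. It then lists some edges with their current flows. For every unlisted edge $i$, the flow $x_i$ is within $\eta/\ell_i$ of its value when $i$ was last listed or inserted.*

*(c) Change the length and gradient of an edge just listed.*

*Initializing the structure, or writing out $x$, takes $\gamma$ times the size of the graph.*

We log every memory write to the stored structures during a query, so any changes can be undone in the time it took to make them.

## 3. THE ALGORITHM

### 3.1 The Outer Loop

A query grows the set $A$ by calling a *sampler*. The sampler receives a guess $S$ for $\sigma$ and a guess $\Delta$ for the missing flow $v-|f|$.

Let $k=O(\log n)$ be the number of powers of two in $[1,mW]$. Given a parameter $\Gamma$, let $R=\lceil4dk\Gamma\ln(mW)\rceil$, where the constant $d\ge3$ controls the failure probability.

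1. Set $S=1$.
2. While $S<m$:
   - (a) Set $A=\emptyset$ and $f=0$.
   - (b) Repeat $R$ times: choose $\Delta$ uniformly from the powers of two in $[1,mW]$, call the sampler, and recompute $f$ as an integral maximum flow of $(V,A)$.
   - (c) Test whether $t$ is reachable from $s$ in $G_f$, and undo all changes to the stored structures. If $t$ is unreachable, return $f$. Otherwise double $S$.
3. Compute a maximum flow of $G$ from scratch.

The test in step 2(c) guarantees correctness. The running time depends on the following property.

**DEFINITION 3.1.** *A sampler has* quality $\Gamma$ *if the following hold throughout step 2(b).*

*(i) After $i$ calls, $|A|\le i\Gamma S$.*

*(ii) Suppose $S\ge\sigma$ and $\Delta\le v-|f|$. Then, whatever happened earlier, with probability at least $1/2$ the call raises the maximum flow value of $(V,A)$ by at least $\Delta/\Gamma$.*

### 3.2 The Sampler for Unit Capacities

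Set $\Gamma=\gamma^{10}$ and $L=R\Gamma$. Between queries we store only $G$ and its distance structure, with no terminals and with length $y_e=L$ on every edge. A call to the sampler uses the parameters

$$q=\gamma LS,\qquad \epsilon=\frac1{\gamma q},\qquad \kappa=\frac1{3\gamma^2},\qquad \eta=\frac1{\gamma^3},\qquad N=\gamma^6q .$$

Since $S<m$ and $L=n^{o(1)}$, we have $\gamma q\le m^2$. Write $z^+=\max\{z,0\}$, $z^-=\max\{-z,0\}$ and $w(z)=1/(z^++\epsilon)$.

The sampler runs a new cycle structure on a small working graph $X$. Each edge $i$ of $X$ has a *recorded* flow $\tilde x_i$, initially zero. There are three kinds of edges.

| Edge | Gradient | Length |
|---|---|---|
| a return edge $r$ from $t$ to $s$ | $-q/\Delta$ | $q/\Delta$ |
| each arc $a\in D$ | $e^{\tilde x_a}-w(\tilde x_a)$ | $e^{\tilde x_a}+w(\tilde x_a)$ |
| a *link* $j$, copied from an edge of $H$ | $0$ | the length $\ell_j$ of that edge |

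A link is *live* until we *retire* it, which means changing its length to $N\ell_j$. The symbol $\ell_j$ always denotes its original length. Links stay in $X$ when $H$ changes.

The *route* $P_j$ of a link is the path between its ends that the distance structure would return at the moment the link is created. Most routes are never computed. When we do compute one, we undo any side effects of the path query.

If $\Delta>S$, the sampler does nothing. Otherwise it proceeds as follows.

1. Delete $A$ from the distance structure and make the vertices of $T$ terminals. Start $X$ with $D$ and $r$.
2. While $\tilde x_r<\Delta/100$:
   - (a) While some edge of $H$ has no live link, create a link $j$ for it and flip a coin with heads probability $p_j=1/(\gamma^8\ell_j)$. On heads, compute $P_j$, *spend* its current length $y(P_j)$, and double $y_e$ for each edge $e$ on it.
   - (b) Take a step of the cycle structure.
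   - (c) *Refresh* each listed edge $i$, other than a retired link, for which $\ell_i|x_i-\tilde x_i|\ge\eta$. That is, set $\tilde x_i=x_i$, update its gradient and length if it is in $D$, and retire it if it is a link.
3. Remove $r$ and direct each edge of $X$ the way its flow goes. Take $\Delta$ independent random walks from $s$. A walk leaves a vertex along an outgoing edge chosen with probability proportional to its flow, and stops at $t$.
4. Undo steps 1 and 2 and run them again with the same coins, this time computing the route of every link that a walk used. Add the edges of these routes to $A$.

The sampler *gives up*, leaving $A$ unchanged, in any of four events:

- the total spending would exceed $q$;
- a step finds no circulation;
- the walks make more than $\gamma^2N$ moves in all;
- the routes wanted in step 4 have more than $\Gamma S$ edges in all.

A path query is interrupted as soon as its running time shows that a limit has been exceeded. In every case the distance structure is restored at the end of the call.

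We treat gradients and lengths as exact. Rounding them to $O(\log n)$ bits is covered by the slack in Lemmas 4.4 and 4.5.

## 4. THE ANALYSIS

Everything rests on the following statement.

**THEOREM 4.1.** *The sampler of Section 3.2 has quality $\gamma^{10}$, and every call takes $S\gamma^{O(1)}$ time.*

We first derive Theorem 1.1 from it. The preprocessing and update times are those of Theorem 2.1.

Consider an iteration of the outer loop with $S\ge\sigma$, and suppose the gap $v-|f|$ is positive. With probability $1/k$, the guess $\Delta$ is at most the gap and more than half of it. By property (ii), each call therefore multiplies the expected gap by at most $1-1/(4k\Gamma)$. After $R$ calls the expected gap is at most $(mW)^{1-d}$. The gap is an integer, so it is zero except with that probability.

Since $|A|\le LS$, recomputing $f$ takes $Sn^{o(1)}$ time [4]. To carry out step 2(c), delete $A$ from the distance structure, make $T$ the terminal set, and search from $s$ in $D\cup H$. This is valid because two terminals are connected in $H$ exactly when they are connected in $U$. If $t$ is not reached, then the vertices reachable from $s$ in $G_f$ define a minimum cut, which no edge of $U$ crosses. Its edges are the edges of $A$ with exactly one endpoint reached.

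Thus an iteration takes $Sn^{o(1)}$ time. With probability at least $1-m^{1-d}$ the query ends by the first value of $S$ that is at least $\sigma$, for a total time of $(1+\sigma)n^{o(1)}$. It never takes more than $mn^{o(1)}$ time, so the same bound holds in expectation. The stored structure is deterministic and every query uses new coins, so the operations may be chosen adaptively. This proves Theorem 1.1.

### 4.1 Supporting Lemmas

The first lemma holds for arbitrary capacities. It says that exposing useless edges never makes the remaining task larger.

**LEMMA 4.2.** *If $0<\Delta\le v-|f|$, then $G_f$ has a feasible acyclic $s$-$t$ flow $h$ of value $\Delta$ that uses at most $\sigma$ edges of $U$.*

PROOF. Let $f^*$ be a maximum flow with $\sigma$ edges. Then $f^*-f$ is feasible in $G_f$, has value $v-|f|$, and agrees with $f^*$ on $U$. Remove its cycles and scale it down. □

Now fix a call of the sampler. Each earlier call added at most $\Gamma S$ edges, so $|A|\le LS$, $|D|\le2LS$ and $|T|\le4LS$.

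Between steps, every edge of $X$ other than a retired link satisfies

$$\ell_i|x_i-\tilde x_i|\le2\eta. \tag{1}$$

Indeed, the left side was below $\eta$ after the edge was inserted or last handled in step 2(c), and it has since changed by at most $\eta$. Along the segment from $x$ to $x+\delta$, the same bound holds with $3\eta$.

Define

$$\varphi(z)=\begin{cases}e^z-\ln(z+\epsilon)&\text{if }z\ge0,\\ e^z+\ln(1/\epsilon)-z/\epsilon&\text{if }z<0,\end{cases}
\qquad\qquad
\Phi(x)=-\frac q\Delta x_r+\sum_{a\in D}\varphi(x_a).$$

Then $\varphi'(z)=e^z-w(z)$, so the gradients in $X$ are the partial derivatives of $\Phi$ at $\tilde x$. The exponential discourages overloading an arc, and the other terms discourage using it backwards. Let $\lambda(z)=e^z+w(z)$, and note that $\lambda(z)\ge1$.

**LEMMA 4.3.** *For all $z$, we have $\varphi(z)\ge e^z/2+z^-/\epsilon\ge|z|$. If $\lambda(\tilde z)|z-\tilde z|\le3\eta$, then $|\varphi'(z)-\varphi'(\tilde z)|\le6\eta\lambda(\tilde z)$.*

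PROOF. The first claim is immediate for $z<0$. For $z\ge0$ it follows from $\ln(z+\epsilon)\le z\le e^z/2$.

For the second claim, $|z-\tilde z|\le3\eta$ gives $|e^z-e^{\tilde z}|\le6\eta e^{\tilde z}$. Also,
$$|1/w(z)-1/w(\tilde z)|\le|z-\tilde z|\le3\eta/w(\tilde z),$$
which gives $|w(z)-w(\tilde z)|\le6\eta w(\tilde z)$. Add the two bounds. □

**LEMMA 4.4.** *The following hold whether or not the guesses $S$ and $\Delta$ are right.*

*(a) Fewer than $N$ steps are taken, and $\sum_{a\in D}\varphi(x_a)\le0.03q$ throughout.*

*(b) At most $2N$ links are created, and each satisfies $|x_j|\le1/\ell_j$.*

*(c) If step 2 ends without giving up, then $x_r\ge\Delta/200$.*

PROOF. By (1) and Lemma 4.3, a successful step changes $\Phi$ by at most
$$g\cdot\delta+6\eta\|\delta\|\le-\kappa\eta+6\eta^2\le-\eta^2 .$$
Initially
$$\Phi=|D|\,(1+\ln(\gamma q))\le6LS\ln m\le q/100.$$
A step is taken only when $\tilde x_r<\Delta/100$, so we always have $x_r\le\Delta/100+3\eta\Delta/q\le\Delta/50$. Hence $\sum_a\varphi(x_a)\le q/100+q/50$, and $\Phi\ge-q/50$. There are therefore at most $0.03q/\eta^2=0.03N$ successful steps, which proves (a). Part (c) follows from (1).

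Before a link is retired, $\ell_jx_j$ must move by at least $\eta$. The norms $\|\delta\|$ of all the steps sum to at most $N\eta$, so at most $N$ links are retired. The same argument bounds the total number of refreshes by $N$.

The graph $H$ starts with at most $\gamma(|T|+1)\le5q$ edges. There are at most $q$ doublings of edge lengths, since each accounts for at least one unit of spending. A doubling is a deletion and an insertion, so it adds at most $2\gamma$ edges to $H$. The number of links is therefore at most $5q+2\gamma q+N\le2N$.

Until it is retired, a link has $|x_j|\le3\eta/\ell_j$. Afterwards its length is $N\ell_j$, so all later steps together move $x_j$ by at most $\eta/\ell_j$. Thus $|x_j|\le4\eta/\ell_j\le1/\ell_j$. □

**LEMMA 4.5.** *If $S\ge\sigma$ and $\Delta\le v-|f|$, then every step finds a circulation.*

PROOF. Take $h$ from Lemma 4.2. It satisfies $0\le h_a\le2$ on $D$ and $|h_e|\le1$ on $U$. The total increase in the lengths $y_e$ is at most the spending, so
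$$\sum_{e\in U}y_e|h_e|\le L\sigma+q\le2q .$$

Decompose $h$ into paths. Each maximal subpath in $U$ joins two terminals. Replace it by a shortest path in $H$, using the live links supplied by step 2(a). Finally, send $\Delta$ units along $r$. The result is a circulation in $X$ in which the links contribute at most $2\gamma q$ to the norm.

By Lemmas 4.3 and 4.4, $\sum_ae^{x_a}\le0.06q$. By (1), it follows that $\sum_ae^{\tilde x_a}\le0.1q$. Put $B=\sum_ah_aw(\tilde x_a)\ge0$. The inner product of our circulation with $g$ is at most $-q+0.2q-B$, and its norm is at most $q+0.2q+B+2\gamma q$. Its ratio is therefore at most
$$-\frac{0.8q+B}{(2\gamma+1.2)q+B}<-\frac1{3\gamma}=-\gamma\kappa .\qquad\square$$

The distance structure knows nothing about capacities, so many routes could share an edge. The coins prevent this.

**LEMMA 4.6.** *Except with probability $2/\gamma+1/m$, the spending limit is not exceeded and every $e\in U$ satisfies*
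$$\sum_{j:\,e\in P_j}\frac1{\ell_j}\le\frac{\gamma^9}{100}. \tag{2}$$

PROOF. When link $j$ is created, its ends are at distance at most $\ell_j$, so $y(P_j)\le\gamma\ell_j$. Given the past, its expected spending is at most $p_j\gamma\ell_j=\gamma^{-7}$. There are at most $2N$ links. So the expected total spending, including an attempt that breaks the limit, is at most $2q/\gamma$. By Markov's inequality, the limit is exceeded with probability at most $2/\gamma$.

Fix $e$, and let $\xi_j$ indicate heads for link $j$. Both $P_j$ and $p_j$ are determined before the coin is flipped, and the conditional mean of $2^{-\xi_j}$ is $1-p_j/2$. Hence
$$M_e=\prod_{j:\,e\in P_j}\frac{2^{-\xi_j}}{1-p_j/2}$$
is the final value of a nonnegative martingale with mean 1. Except with probability $1/m$, we have $M_e\le m^2$ for all $e$.

If the spending limit is respected, then each heads in this product doubled $y_e$, so $\prod 2^{\xi_j}=y_e/L\le1+q\le m^2$. Therefore
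$$\exp\Big(\tfrac12\sum_{j:\,e\in P_j}p_j\Big)\le\prod_{j:\,e\in P_j}\frac1{1-p_j/2}\le m^4 .$$
The left side of (2) is thus at most $8\gamma^8\ln m\le\gamma^9/100$. □

The last lemma is the usual one for rounding a flow by walks. We include the proof because our flow may contain cycles.

**LEMMA 4.7.** *A walk in step 3 traverses edge $i$ at most $|x_i|/x_r$ times in expectation.*

PROOF. With $r$ removed, every $u\ne t$ satisfies $\mathrm{out}(u)=\mathrm{in}(u)+x_r[u=s]$. We claim that the expected number of visits to such a $u$, up to any fixed time, is at most $\mathrm{out}(u)/x_r$. This holds at time zero. If it holds up to some time, then by the next time each edge $i$ has been traversed at most $|x_i|/x_r$ times in expectation. So $u$ has been visited at most $[u=s]+\mathrm{in}(u)/x_r=\mathrm{out}(u)/x_r$ times in expectation. The claim and the lemma follow by induction. □

### 4.2 Proof of the Main Theorem

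The lemmas show that $x$, read along the routes, is nearly a flow in $G_f$ with small congestion and small total length. Its support may still be far too large to write down, because a long route can carry a tiny flow. The walks select a part of it that we can afford.

PROOF OF THEOREM 4.1. Property (i) is enforced by the limit in step 4. By Lemma 4.4, $X$ has $O(N)$ edges, so we can allocate its $O(N)$ vertices in advance. The two data structures handle $O(N)$ updates and steps. The path queries and walks are bounded by the stated limits. A call therefore takes $N\gamma^{O(1)}=S\gamma^{O(1)}$ time.

For property (ii), suppose $S\ge\sigma$ and $\Delta\le v-|f|$. Then $\Delta\le v\le\sigma\le S$. By Lemmas 4.5 and 4.6, except with probability $2/\gamma+1/m$, step 2 finishes and (2) holds. Fix such an outcome. By Lemmas 4.4(c) and 4.7, the $\Delta$ walks together traverse each edge $i$ at most $200|x_i|$ times in expectation. We draw four conclusions.

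*No arc is used backwards.* Lemmas 4.3 and 4.4 give $\sum_ax_a^-\le0.03q\epsilon=0.03/\gamma$. So the probability that some walk uses an arc of $D$ backwards is at most $6/\gamma$.

*The walks are short.* Their expected number of moves is at most $200(2N+q)\le600N$. It exceeds $\gamma^2N$ with probability at most $1/\gamma$.

*The routes are short.* Every edge of $U$ has length at least $L$, so $|P_j|\le\gamma\ell_j/L$. The expected total size of the routes used is at most
$$\sum_j\frac{200}{\ell_j}\cdot\frac{\gamma\ell_j}{L}\le\frac{400\gamma N}{L}=400\gamma^8S .$$
The total exceeds $\Gamma S=\gamma^{10}S$ with probability at most $1/\gamma$. The factor $L$ has cancelled, so the number of new edges does not depend on how many are already exposed.

*The walks overlap little.* Replace each link by its route. By (2), the expected number of walks that use a given edge of $U$ is at most $2\gamma^9$. Every arc of $D$ has $x_a\le\ln q\le2\ln m$, so the expected number of walks that use it forwards is at most $\gamma$. The walks are independent. By the Chernoff bound, a given edge or arc is used in this way by more than $\Gamma$ walks with probability at most $2^{-\Gamma}$. Summed over all edges and arcs, this is below $1/m$.

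The failure probabilities total at most $10/\gamma+2/m<1/2$. When nothing fails, shorten each walk to a simple $s$-$t$ path and send $1/\Gamma$ units along it. All residual capacities are at least 1, so this is a feasible flow of value $\Delta/\Gamma$ in $G_f$. It uses only edges of the enlarged set $A$. □

## 5. CAPACITIES

For Theorem 1.2 we keep the outer loop, start it at $S=n$, and change the sampler. We can now afford to look at every vertex, so expanders can replace the two data structures.

A *$\phi$-expander* is an unweighted graph in which every vertex set with at most half of the total degree has at least $\phi$ times its own total degree in boundary edges. We use two known results, for a suitable $\phi=1/\mathrm{polylog}\,n$.

**THEOREM 5.1** ([2]). *With $\tilde O(m)$ preprocessing and polylogarithmic amortized update time, one can maintain a partition of the edges of an unweighted graph into $\phi$-expanders whose vertex counts sum to $\tilde O(n)$. This holds with high probability against an adaptive adversary.*

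**THEOREM 5.2** (pruning; [23]). *Given the adjacency lists of a $\phi$-expander and an online sequence of $i$ edge deletions, one can remove $O(i/\phi)$ further edges, in total time $\tilde O(i/\phi^2)$, so that the remaining edges always form a $\phi/6$-expander or the empty graph.*

We apply Theorem 5.1 separately to the edges with capacities in $[\theta,2\theta)$, for each power of two $\theta$. Call the resulting expanders *pieces*, and let $\theta_C$ be the value of $\theta$ for piece $C$. During a query the remaining pieces partition $U$.

By the standard conductance bound on mixing, there is a $\tau=O(\phi^{-2}\log n)$ such that a lazy random walk of $\tau$ steps in any piece ends within total variation distance $1/10$ of the stationary distribution.

The sampler uses the familiar device of replacing an expander by a star.

1. Form a network containing the arcs $D$, with their residual capacities and cost zero. For each piece $C$, add a vertex $z_C$. Join it to each $u\in V(C)$ by an undirected edge of capacity $2\theta_C\deg_C(u)$ and cost $1/\theta_C$ per unit.
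2. Compute a minimum-cost $s$-$t$ flow of value $\Delta$. Give up if there is none, or if its cost exceeds $4S$. Let $b_C(u)$ be the net flow from $u$ to $z_C$.
3. From each $u\in V(C)$, take $k_C(u)=\lceil|b_C(u)|/\theta_C\rceil+\lceil100\ln n\rceil$ independent lazy walks of $\tau$ steps in $C$.
4. Move the edges of the walks from their pieces to $A$. Prune the pieces, and move the pruned edges to $A$ as well.

One run of the pruning algorithm on each piece serves all $R$ calls. The costs become polynomially bounded integers when multiplied by the largest $\theta_C$.

**LEMMA 5.3.** *For $S\ge n$, this sampler has polylogarithmic quality.*

PROOF. A call takes at most $4S+\tilde O(n)=\tilde O(S)$ walks. By Theorem 5.2, $i$ calls expose $\tilde O(iS)$ edges, which gives property (i).

Suppose $S\ge\sigma$ and $\Delta\le v-|f|$. Take $h$ from Lemma 4.2, and divert its flow on each edge of a piece $C$ through $z_C$. This respects the capacities of the stars, and each diverted edge costs at most 4. So step 2 does not give up. It remains to route each $b_C$ along the walks in $C$.

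Fix $C$, and let $Y\subseteq V(C)$ be nonempty with at most half of the total degree. A walk that starts in $Y$ ends outside it with probability at least $0.4$. By the Chernoff bound, fewer than $k_C(Y)/5$ walks do so with probability at most
$$e^{-k_C(Y)/20}\le n^{-5|Y|}.$$
Summed over all $Y$ and $C$, this is $o(1)$.

Since $b_C$ sums to zero, it follows that every cut $(Y,V(C)\setminus Y)$ separates the two ends of at least $|b_C(Y)|/(5\theta_C)$ walks. Regard each walk as an undirected edge of capacity $5\theta_C$ between its ends. By the max-flow min-cut theorem, these edges can route $b_C$.

Let $\beta=2+\lceil100\ln n\rceil$, so that $k_C(u)\le\beta\deg_C(u)$. The degree vector is stationary, so at every step the expected number of walks at $u$ is at most $\beta\deg_C(u)$. Each edge is therefore used by at most $\beta\tau$ walks in expectation. By the Chernoff bound, with probability $1-o(1)$ no edge is used by more than $6\beta\tau$ walks.

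After the walks are shortened to simple paths, the routing puts at most $30\beta\tau\theta_C$ units on an edge, whose capacity is at least $\theta_C$. Combine these routings with the flow on $D$ and divide by $30\beta\tau$. The result is a feasible flow of value $\Delta/(30\beta\tau)$ in $G_f$ that uses only edges of the enlarged set $A$. This gives property (ii). □

PROOF OF THEOREM 1.2. Preprocessing and updates are handled by Theorem 5.1. Pieces are connected, so the reachability test and the minimum cut come from a search in the network of step 1.

By Lemma 5.3, $R$ is polylogarithmic. An iteration of the outer loop therefore takes $\tilde O(S)$ time plus $2R$ flow computations on graphs of size $\tilde O(S)$. The argument following Theorem 4.1 shows that, with high probability, the query ends with $S=O(n+\sigma)$. □

## 6. LOWER BOUNDS

The size of the output is an unconditional lower bound for reporting a flow. We add two conditional bounds, by routine reductions in the style of [13].

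The online matrix-vector (OMv) conjecture implies the following [13]. After polynomial preprocessing of a $p\times p$ Boolean matrix $M$, no bounded-error algorithm can answer $p$ online questions of the form "does $M$ have a 1 in $I\times J$?" in total time $p^{3-\Omega(1)}$.

**PROPOSITION 6.1.** *Assume the OMv conjecture and fix $0<c<1$. No data structure for unit-capacity multigraphs with polynomial preprocessing and $n^{o(1)}$ update time can report the maximum flow value*

*(a) in undirected graphs, in time $(1+\sigma)^{1-c}n^{o(1)}$; or*

*(b) in directed graphs, in time $O(n^{2-c})$, even when $\sigma\le4$.*

PROOF. Use a vertex $a_i$ for each row and a vertex $b_j$ for each column.

For (a), add a path $s,a_i,b_j,t$ of three new edges for each entry $M_{ij}=1$. These paths form a flow that saturates every edge. To ask about $I\times J$, insert the edges $sb_j$ for $j\in J$ and $a_it$ for $i\in I$. An augmenting path must have the form $s,b_j,a_i,t$ with $i\in I$, $j\in J$ and $M_{ij}=1$. So the value rises exactly when the answer is yes. Here $\sigma=O(p^2)$.

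For (b), use an arc $(a_i,b_j)$ for each entry $M_{ij}=1$, and one arc $(s,s')$. Insert the arcs $(s',a_i)$ for $i\in I$ and $(b_j,t)$ for $j\in J$. The value is 1 if the answer is yes and 0 otherwise, and $\sigma\le4$.

In both cases $n=O(p)$. A question costs one query and $O(p)$ updates, counting the deletions that restore the graph. The stated bounds would give total time $p^{3-\Omega(1)}$. □

## 7. CONCLUSION

In a preprocessed undirected unit-capacity graph, finding a maximum flow costs about as much as writing one down. Several questions remain.

Our queries are randomized, and we would like to know whether the same worst-case bounds can be achieved deterministically. The subpolynomial factor in Theorem 1.1 is large. It would be interesting to make it polylogarithmic, even for a graph that never changes.

We also do not know whether the additive $n$ in Theorem 1.2 can be removed. Doing so would approximate, within a factor $n^{o(1)}$, the least number of edges that can carry a maximum flow in a capacitated graph. That is a network design problem, and it may be hard even with polynomial time per query.
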